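# A Local–Global Principle for Observability/Controllability of All Unweighted Networks Built from Given Rational Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many linear subsystems with rational system matrices are given. This paper asks when every networked dynamic system (NDS) assembled from copies of them through unweighted links is well-posed and observable, with no bound on size or degree. This is proved to hold if and only if, at every algebraic frequency and at infinity, the subsystem motions with zero external output are eliminated by a finite chain of local inequalities. For directed networks these are $p$-adic small-gain inequalities. For undirected networks, phase inequalities at the real and complex places are also admitted. For directed networks with scalar links, a single prime serves all but finitely many frequencies, and the property is decidable in deterministic polynomial time without any normal rank assumption. With vector links it is still decidable for directed networks, and for undirected networks whose subsystems satisfy a full normal rank condition. An example shows that undirected networks can require infinitely many primes. Controllability follows by duality.

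## I. Introduction

The subsystems of a networked dynamic system (NDS) are often designed before their number and connections are known. It is then desirable that no later choice of topology can destroy observability or controllability.

For a prescribed topology, much is known. Conditions in terms of subsystem zeros are given in [2], structural and strong structural versions in [3], [4], and network-respecting Kalman decompositions in [5]. Modes that obstruct controllability regardless of the topology are identified in [6].

Zhou and Zhou [1] reduce observability to a rank condition on a matrix $X(\lambda)-\Phi Y(\lambda)$. Here $\Phi$ is the subsystem connection matrix (SCM), and $X,Y$ come from the Kronecker canonical form (KCF) of each subsystem. They notice that certain subsystems give an observable NDS however they are connected, as happens in their circuit example, where $Y=0$. They also observe that a singular block of type $L$ in the KCF imposes infinitely many constraints on $\Phi$, and they study how to avoid such blocks.

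These observations suggest a question that does not appear to have been studied. *Exactly which subsystems give an observable NDS for every topology?* If scalar links may carry arbitrary real weights, the rank condition survives only in the degenerate case $Y=0$ (Remark 1). When a link is merely present or absent, the answer is arithmetic. For rational subsystem data, the following results are obtained.

- A necessary and sufficient condition is established for directed and undirected networks, with links of any width. The only mechanisms that protect all networks are a $p$-adic small gain and, for undirected networks, a phase inequality (Theorem 1).
- For directed networks with scalar links, the infinitely many constraints caused by $L$ blocks are equivalent, up to finitely many frequencies, to one small-gain inequality at one prime (Theorem 2). The whole condition can be verified in polynomial time (Theorem 3).
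- For links of any width, the directed problem is decidable. So is the undirected problem when there are no $L$ blocks (Theorem 4).

The closest earlier results lie outside control theory. Klep, Pascoe and Volčič [7] characterize, by a recursion of semidefinite certificates, the linear pencils that have full rank at all self-adjoint matrix tuples. Monic pencils invertible at all complex tuples are characterized in [8]. Neither work imposes integrality. Estes [9] proves that every totally real algebraic integer is a graph eigenvalue; see also [10], [11]. This is the one-dimensional case of our problem. Theorem 1 extends it to rectangular pencils in several variables, and so gives the counterpart of [7] for integer matrices (Remark 3). A related local–global principle, for scalar combinations of permutation matrices, is due to Ellenberg and Hardt [12].

Section II gives the model and preliminary results. Section III establishes the general condition, Section IV treats scalar links, and Section V treats verification for vector links. Section VI gives an example, and Section VII concludes. Four appendices contain the technical proofs.

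The following notation is used. FCR means full column rank, and $\mathbf{col}$ stacks its arguments. $\overline{\mathbb Q}$ and $\overline{\mathbb Z}$ are the algebraic numbers and the algebraic integers. A *finite place* $\mathfrak p$ of a number field $K$ is an absolute value extending a $p$-adic one, and $K_{\mathfrak p}$ is the completion. An *infinite place* is an embedding of $K$ into $\mathbb C$, up to conjugation. At a finite place, $\|\cdot\|$ is the largest absolute value of an entry of a vector, or of a coefficient of a polynomial. The content $\mathrm{cont}(\cdot)$ of a list of rational polynomials is the nonnegative greatest common divisor of their coefficients.

## II. NDS Model and Preliminary Results

A *library* is a finite set of subsystems

$$
\begin{bmatrix}\delta(x)\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A_{xx}&A_{xv}\\ A_{zx}&A_{zv}\\ C_x&C_v\end{bmatrix}
\begin{bmatrix}x\\ v\end{bmatrix} \tag{1}
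$$

with rational matrices, where $\delta$ is differentiation or the forward shift. This is the model of [1] with its parameters fixed and its external inputs omitted. The internal input $v$ and output $z$ are divided into *ports* $v_a$ and $z_b$ of a common width $r$.

A *directed network* consists of finitely many copies of library members, connected by

$$v=\Phi z,\qquad \Phi=G\otimes I_r .$$

Here $G$ is a $0/1$ matrix indexed by ports that links no copy to itself. If every subsystem has equally many input and output ports and $G=G^T$, the network is *undirected*. The case $r=1$ allows any scalar output to feed any scalar input of another copy. The case of one input port and one output port is the usual network of multivariable nodes.

**Definition 1.** A library is *universally observable*, for directed or for undirected networks, if all its networks of that kind are well-posed and observable.

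Well-posedness is automatic when $A_{zv}=0$.

Let $\Sigma$ be the direct sum of the library members. Every network of copies of $\Sigma$ is a network of the library. Conversely, every network of the library becomes a network of copies of $\Sigma$ after unconnected subsystems are added, and this addition repairs neither ill-posedness nor unobservability. Hence (1) is taken from now on to describe the single subsystem $\Sigma$. Define

$$
P(\lambda)=\begin{bmatrix}\lambda I-A_{xx}&-A_{xv}\\ C_x&C_v\end{bmatrix},\qquad P(\infty)=\begin{bmatrix}I&0\end{bmatrix}. \tag{2}
$$

For $\lambda\in\overline{\mathbb Q}\cup\{\infty\}$, put $K=\mathbb Q(\lambda)$, with $K=\mathbb Q$ at infinity. Let $\mathcal N(\lambda)$ be the null space of $P(\lambda)$ over $K$. Through (1), each $w=\mathbf{col}\{x,v\}\in\mathcal N(\lambda)$ determines port signals $v_a(w),z_b(w)\in K^r$.

A network of $N$ copies *hides* $\lambda$ if there are $w_1,\dots,w_N\in\mathcal N(\lambda)$, not all zero, with

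$$
v_a(w_j)=\sum_{i,b}G_{ja,ib}\,z_b(w_i)\qquad\text{for all }j,a. \tag{3}
$$

**Lemma 1.** A network is well-posed and observable if and only if it hides no $\lambda\in\overline{\mathbb Q}\cup\{\infty\}$.

*Proof:* At infinity, (3) reads $(I-\Phi(I_N\otimes A_{zv}))v=0$, so hiding means ill-posedness. For a well-posed network and finite $\lambda$, (3) is the PBH test in the form of [1, Lemma 5]. An unobservable mode is an eigenvalue of a rational matrix and is therefore algebraic. The equations then have coefficients in $K$, so they have a nonzero complex solution exactly when they have one over $K$. ◇

The next lemma uses the familiar passage from integer matrices to graphs; compare [13].

**Lemma 2.** If (3) has a nonzero solution with some integer matrix $G$, then a directed network hides $\lambda$. If $G$ is symmetric, then an undirected network does.

*Proof:* Write $G=G_+-G_-$ with the entrywise positive and negative parts. The family $w'=(w,-w)$ solves (3) for $G'=\left[\begin{smallmatrix}G_+&G_-\\G_-&G_+\end{smallmatrix}\right]$. The family $(w',w')$ solves it for $G''=\left[\begin{smallmatrix}0&G'\\G'&0\end{smallmatrix}\right]$, which links no copy to itself.

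Let $h$ exceed every entry of $G''$. Repeat every copy $h$ times. Replace each entry $g$ by the $h\times h$ matrix whose $(i,j)$ entry is $1$ if $(i+j)\bmod h<g$, and $0$ otherwise. This matrix is symmetric with row sums $g$, so (3) is preserved. All three steps preserve symmetry. ◇

For an additive group $L$ of vectors $w$, write $v(L)=\sum_a v_a(L)$ and $z(L)=\sum_b z_b(L)$. Call $L$ *self-feeding* if $v(L)\subseteq z(L)$. The generators of a finitely generated self-feeding group satisfy (3) with an integer matrix.

The following theorem of Rumely [14] is needed in Section IV. For unirational varieties it goes back to [15].

**Lemma 3.** Let $\mathcal V$ be a geometrically irreducible closed subvariety of affine space, defined over $\mathbb Q$. Suppose that for every prime $p$ it has a point over $\overline{\mathbb Q}_p$ whose coordinates have absolute value at most one. Then it has a point with coordinates in $\overline{\mathbb Z}$.

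## III. Observability and Controllability of All Unweighted Networks

Fix $\lambda\in\overline{\mathbb Q}\cup\{\infty\}$, and let $U$ be a $K$-subspace of $\mathcal N(\lambda)$.

**Definition 2.** A *gain certificate* for $U$ consists of a finite place $\mathfrak p$, a matrix $D$ over $\overline{K_{\mathfrak p}}$ with $r$ columns, and a number $0<\gamma<1$, such that

$$
\max_b\|Dz_b(w)\|\le\gamma\max_a\|Dv_a(w)\|\qquad\text{for all }w\in U, \tag{4}
$$

and the right side is not identically zero. Its *residual subspace* is the set of $w\in U$ at which the right side vanishes.

A *phase certificate* for $U$ consists of an infinite place and a Hermitian $r\times r$ matrix $\Pi$, such that under that embedding

$$
\sum_a \operatorname{Im}\big(z_a(w)^H\,\Pi\,v_a(w)\big)\ge0\qquad\text{for all }w\in U, \tag{5}
$$

and the left side is not identically zero. Its residual subspace is the set of $w\in U$ at which equality holds.

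The zeros of a semidefinite form constitute a subspace, so in both cases the residual subspace is a proper $K$-subspace of $U$.

The next two lemmas show what can be constructed when no certificate exists. They are proved in Appendices A and B.

**Lemma 4.** If $U$ has no gain certificate at $\mathfrak p$, then $U\otimes_KK_{\mathfrak p}$ is spanned by a finitely generated self-feeding module over the valuation ring of $K_{\mathfrak p}$.

**Lemma 5.** Assume that $U$ has no phase certificate, and let $L$ be a finitely generated group spanning $U$ over $\mathbb Q$. Then $L$ has a finite list of generators $w_j$, possibly with repetitions, such that

$$
\sum_{j,a}z_a(w_j)\wedge v_a(w_j)=0\quad\text{in }\textstyle\bigwedge^2_{\mathbb Q}K^r . \tag{6}
$$

**Theorem 1.** For directed networks, let "certificate" mean gain certificate. For undirected networks, let it mean gain or phase certificate. In either case, the following are equivalent for each $\lambda\in\overline{\mathbb Q}\cup\{\infty\}$.

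1. No network hides $\lambda$.
2. Every nonzero $K$-subspace of $\mathcal N(\lambda)$ has a certificate.
3. There is a chain $\mathcal N(\lambda)=U_0\supsetneq U_1\supsetneq\dots\supsetneq U_\ell=0$, with $\ell\ge0$, in which each $U_i$ is the residual subspace of a certificate for $U_{i-1}$.

The library is universally observable if and only if these conditions hold at every such $\lambda$.

*Proof:* Condition 2 implies Condition 3, because every certificate lowers the dimension.

Assume Condition 3, and let (3) hold with all $w_j\in U_{i-1}$. If the $i$-th certificate is a gain certificate, put $\mu=\max_{j,a}\|Dv_a(w_j)\|$. The ultrametric inequality, (3) and (4) give

$$\mu\le\max_{j,b}\|Dz_b(w_j)\|\le\gamma\mu ,$$

so $\mu=0$. If it is a phase certificate, the sum of (5) over $j$ equals $\operatorname{Im}\big(z^H(G\otimes\Pi)z\big)$. This is zero since $G\otimes\Pi$ is Hermitian, so every summand is zero. In both cases all $w_j$ lie in $U_i$. By induction they vanish, which proves Condition 1.

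Finally, suppose that some $U\ne0$ has no certificate. A network hiding $\lambda$ will be constructed.

Lemma 4 gives a self-feeding lattice $L_{\mathfrak p}$ of full rank at each finite place. In particular, $v(U)\subseteq z(U)$. Take any full lattice $L^0\subset U$ over the ring of integers of $K$. Then $c\,v(L^0)\subseteq z(L^0)$ for some positive integer $c$, so the completion of $L^0$ is self-feeding at every $\mathfrak p$ not dividing $c$.

A lattice can be changed arbitrarily at finitely many places. Let $L$ be the lattice with completion $L_{\mathfrak p}$ at the places dividing $c$ and the same completion as $L^0$ elsewhere. The inclusion $v(L)\subseteq z(L)$ holds at every finite place, and therefore holds globally. In the directed case, Lemma 2 finishes the proof.

In the undirected case, choose generators $w_j$ of $L$ by Lemma 5, and identify $z(L)$ with $\mathbb Z^d$. Let $Z$ and $V$ be the integer matrices with rows $z_a(w_j)$ and $v_a(w_j)$. The rows of $Z$ generate $\mathbb Z^d$, so $BZ=I$ for an integer matrix $B$. Equation (6) says that $Z^TV=V^TZ$. Consequently

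$$G=VB+B^TV^T-B^TZ^TVB$$

is a symmetric integer matrix with $GZ=V$, and Lemma 2 applies again.

The last assertion follows from Lemma 1. ◇

**Remark 1.** Let $r=1$, and suppose that some $w\in\mathcal N(\lambda)$ has $z\neq0$. The outputs of $w$ and $\mathrm iw$ span $\mathbb C$ over $\mathbb R$, so a real matrix $G$ solves (3). Arbitrary real weights therefore force $z=0$ on $\mathcal N(\lambda)$. Unweighted links require only that $z$ be smaller than $v$ at one finite place. No bound on the degree enters, because a $p$-adic sum is no larger than its largest term.

**Remark 2.** The space $\mathcal N(\lambda)$ is a direct sum over the library members. On such a sum, (4) or (5) holds exactly when it holds on each summand, and the residual subspace is again a direct sum. A chain can thus be checked one subsystem at a time, as in [1], with common places and multipliers. The matrix $D$ is a $p$-adic counterpart of the scalings used in robust control [16].

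**Remark 3.** The proof uses only a finite-dimensional space over a number field and the linear maps $v_a,z_b$. Taking $z(w)=w$ and $v(w)=\theta w$ recovers the theorem of Estes [9]. More generally, take the space of all $(u,u_1,\dots,u_m)$ with $A_0u+\sum_aA_au_a=0$. Put $v_a=e_a\otimes u_a$ and $z_a=e_a\otimes u$, with unit vectors $e_a$. Theorem 1 then characterizes the pencils over a number field for which $I\otimes A_0+\sum_aG_a\otimes A_a$ is of FCR at all tuples of integer matrices, or at all tuples of symmetric integer matrices. The idea of a recursion of certificates is taken from [7].

**Remark 4.** Both classes of networks are closed under transposition of $G$. All results of this paper therefore apply to controllability, after the external inputs are restored and each subsystem is replaced by its dual.

## IV. Conditions for Directed Networks with Scalar Links

In this section $r=1$. Call $\lambda$ *contractive* at a finite place of $\mathbb Q(\lambda)$ if $\|z\|<\|v\|$ for every nonzero $w\in\mathcal N(\lambda)$.

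**Corollary 1.** No directed network hides $\lambda$ if and only if $\lambda$ is contractive at some finite place.

*Proof:* The case $\mathcal N(\lambda)=0$ is trivial. Otherwise $D$ cancels from (4), and the residual subspace is $\{w:v=0\}$. That subspace has no certificate, so a chain must have length one. Conversely, a strict inequality gives a uniform $\gamma<1$, because the value group of $K$ is discrete. ◇

Let $k$ be the nullity of $P(\lambda)$ over the field of rational functions. It is the number of $L$ blocks in the KCF, and $k=0$ is the full normal column rank condition of [1], [2].

Let $\Delta(\lambda)$ be the product of $\det(\lambda I-A_{xx})$ and a nonzero minor of $P(\lambda)$ of the largest possible order. Let $\Lambda_0$ be its set of roots. If $k=0$, then $\mathcal N(\lambda)=0$ at every finite $\lambda\notin\Lambda_0$. If $k>0$, Corollary 1 leaves infinitely many frequencies to be examined, each with its own place. The next theorem shows that one prime must serve all those outside $\Lambda_0$.

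**Theorem 2.** A library with $r=1$ is universally observable for directed networks if and only if both of the following hold.

- (a) Each $\lambda\in\Lambda_0\cup\{\infty\}$ is contractive at some finite place.
- (b) There is a prime $p$ such that every algebraic $\lambda\notin\Lambda_0$ is contractive at every place above $p$.

The proof is given in Appendix C. It uses the following reduction of contractivity to a comparison of two polynomials. The matrix $\Gamma(s)$ is borrowed from the rank extractors of [17].

**Lemma 6.** Let $X$ and $Y$ be matrices with $m\geq1$ columns over a field with a non-Archimedean absolute value, with $X$ of FCR. Let $\Gamma(s)=[s^{ij}]$ have $m$ rows and as many columns as $\mathbf{col}\{X,Y\}$ has rows. Put

$$
f(s)=\det\big(\Gamma(s)\,\mathbf{col}\{X,0\}\big),\qquad g(s)=\det\big(\Gamma(s)\,\mathbf{col}\{X,Y\}\big)-f(s). \tag{7}
$$

Then $f\ne0$. Moreover, $\|Y\xi\|<\|X\xi\|$ for all $\xi\ne0$ if and only if $\|g\|<\|f\|$.

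*Proof:* For a matrix $W$ of FCR over any field, the Cauchy–Binet formula gives $\det\Gamma W=\sum_J\det\Gamma_J\det W_J$. For $J=\{j_1<\dots<j_m\}$, the polynomial $\det\Gamma_J$ is monic of degree $\sum_i ij_i$. Selecting independent rows greedily from the bottom gives a set $J^*$ that dominates every other row basis componentwise. Its term has strictly the highest degree and cannot cancel. In particular, $f\neq0$.

Now let $W=\mathbf{col}\{X,Y\}$. Multiply it on the right by the inverse of an $m\times m$ submatrix whose determinant has the largest absolute value. This scales $f$ and $g$ equally. The entries of $W$ now have absolute value at most one, and $W$ contains an identity submatrix, so $\|W\xi\|=\|\xi\|$. Reduce modulo the maximal ideal.

If $Y$ reduces to zero, then $\|Y\xi\|<\|\xi\|=\|X\xi\|$ for $\xi\neq0$, and $\|g\|<1=\|f\|$.

Otherwise some coordinate vector $\xi$ has $\|Y\xi\|=1\ge\|X\xi\|$. The set $J^*$ of the reduced matrix then contains a row of $Y$. Since $g$ collects exactly the terms that contain such a row, $\|g\|=1\ge\|f\|$. ◇

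Suppose that $k>0$. Cramer's rule gives $k$ polynomial vectors that form a basis of $\mathcal N(\lambda)$ at every finite $\lambda\notin\Lambda_0$. Let $X(\lambda)$ and $Y(\lambda)$ collect their internal inputs and outputs. The matrix $X(\lambda)$ is of FCR outside $\Lambda_0$, because $v=0$ forces $x=0$ there.

Form $f(s,\lambda)$ and $g(s,\lambda)$ by (7). Divide both by the greatest common divisor in $\mathbb Q[\lambda]$ of all their coefficients with respect to $s$. This divisor has no root outside $\Lambda_0$. Fix an extension of $|\cdot|_p$ to $\overline{\mathbb Q}$. Since $\Lambda_0$ is stable under Galois conjugation, the prime $p$ satisfies (b) exactly when

$$
\|g(\cdot,\lambda)\|<\|f(\cdot,\lambda)\|\qquad\text{for all }\lambda\in\overline{\mathbb Q}\setminus\Lambda_0. \tag{8}
$$

Let $n$ be the larger of the degrees of $f$ and $g$ in $\lambda$. Write $f^{[i]}=f(s_i,\lambda)$ and $g^{[i]}=g(s_i,\lambda)$. For $n\ge1$, form the Sylvester resultant with both degrees taken to be $n$,

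$$
R=\operatorname{Res}_\lambda\big(f^{[1]}-\theta f^{[2]},\ \eta f^{[2]}-g^{[1]}\big)=\sum_{j=0}^nR_j(s_1,s_2,\theta)\,\eta^{n-j}. \tag{9}
$$

Define a nonnegative integer by

$$
\kappa=\begin{cases}
0,&k=0,\\
\mathrm{cont}(g)/\mathrm{cont}(f,g),&k>0,\ n=0,\\
1,&k>0,\ n\ge1,\ R_0=0,\\
\mathrm{cont}(R_1,\dots,R_n)/\mathrm{cont}(R_0,\dots,R_n),&\text{otherwise.}
\end{cases}
$$

**Theorem 3.** Let $r=1$. A prime satisfies (b) if and only if it divides $\kappa$, so (b) is equivalent to $\kappa\ne1$. Universal observability for directed networks can be decided deterministically in time polynomial in the bit length of the library.

The proof is given in Appendix D. The algorithm does not factor integers and does not need to find the prime.

## V. Extensions of the Verification to Vector Links

The following known results are used here. The first-order theory of $\overline{\mathbb Z}$ is decidable [18]. The first-order theories of $\mathbb R$ and of the valued field $\mathbb Q_p$ are decidable, and their elements definable without parameters are algebraic [19], [20].

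**Theorem 4.** For arbitrary $r$, universal observability is decidable for directed networks. It is decidable for undirected networks when $P(\lambda)$ has full normal column rank.

*Proof:* Consider directed networks, and let $m$ be the length of the vector $w$. The claim is that universal observability fails exactly when, for some $\lambda\in\overline{\mathbb Q}\cup\{\infty\}$, equation (3) has a nonzero solution with $N=m$, with null vectors $w_j$ of $P(\lambda)$ over $\overline{\mathbb Q}$, and with $G$ over $\overline{\mathbb Z}$.

If a network hides $\lambda$, the $\overline{\mathbb Z}$-module generated by its $w_j$ is self-feeding. Since $\overline{\mathbb Z}$ is a Bézout domain, this module is free of rank at most $m$. A basis, padded with zeros, is a solution of the stated form.

Conversely, let $O$ be the ring generated by the entries of such a $G$. Then $\sum_jOw_j$ is a nonzero finitely generated self-feeding group. So (3) has a nonzero solution with an integer matrix, and by linearity it has one over $K$. Lemma 2 proves the claim. The claimed condition is expressible by a first-order sentence over $\overline{\mathbb Z}$ and is therefore decidable.

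For undirected networks, the rank assumption leaves finitely many $\lambda$. For each of them, regard $\mathcal N(\lambda)$ and $K^r$ as $\mathbb Q$-spaces. Maintain a $\mathbb Q$-subspace $U$ containing all $w_j$ from all undirected solutions of (3), starting from $U=\mathcal N(\lambda)$.

If $v(U)\not\subseteq z(U)$, replace $U$ by $\{w\in U:v_a(w)\in z(U)\text{ for all }a\}$. Otherwise a chosen full lattice in $U$ is self-feeding at all primes outside a computable finite set. For each $p$ in that set, let $U_p\subseteq U\otimes\mathbb Q_p$ be the largest span of a finitely generated self-feeding $\mathbb Z_p$-module. Let $U_\infty\subseteq U\otimes\mathbb R$ be the largest range of a positive semidefinite matrix in the kernel of the map $\omega$ of Appendix B. Every undirected solution generates a self-feeding group and satisfies (6), so its vectors lie in all these spaces.

These spaces are first-order definable, since $\dim U$ generators suffice for each module. The entries of their reduced echelon bases are thus algebraic and computable, and their intersections with $U$ can be computed. If one of the spaces is proper, replace $U$ by its intersection with that space and repeat.

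The process stops after at most $\dim_{\mathbb Q}\mathcal N(\lambda)$ replacements. If $U=0$, no network hides $\lambda$. Otherwise full self-feeding lattices exist at all primes, and $\ker\omega$ contains a positive definite matrix. The last paragraph of Appendix B and the construction in Theorem 1, both applied over $\mathbb Q$, give an undirected network hiding $\lambda$. ◇

## VI. An Artificial Example

Let $r=1$ and $c\in\mathbb Q\setminus\{0\}$. Consider the subsystem

$$
\dot x_1=x_2,\quad \dot x_2=-2x_1+x_3,\quad \dot x_3=v_1,\qquad z_1=cx_3,\quad z_2=0,\qquad y=v_2-x_1 .
$$

All its networks are well-posed. Its KCF has one $L$ block, and at each finite $\lambda$ the space $\mathcal N(\lambda)$ is spanned by a vector with

$$x_1=1,\qquad v=\big(\lambda(\lambda^2+2),\,1\big),\qquad z=\big(c(\lambda^2+2),\,0\big).$$

By Corollary 1, a directed network hides $\lambda$ exactly when

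$$
\frac{\lambda}{c}\in\overline{\mathbb Z}\qquad\text{and}\qquad\frac1{c(\lambda^2+2)}\in\overline{\mathbb Z}. \tag{10}
$$

Since $\operatorname{Im}z^Hv=c|\lambda^2+2|^2\operatorname{Im}\lambda$, Theorem 1 shows that an undirected network hides $\lambda$ exactly when (10) holds and $\lambda$ is totally real. There are three cases.

- **A prime $p$ divides the numerator of $c$.** The inequalities $|\lambda|_p\le|c|_p$ and $|c(\lambda^2+2)|_p\ge1$ are incompatible. Every network is observable, despite the $L$ block.
- **$c=1/b$ with an integer $|b|\ge2$.** An undirected network hides $\lambda=\sqrt{|b|-2}$.
- **$c=\pm1$.** Condition (10) makes $\lambda^2+2$ an algebraic unit. This holds at $\lambda=\mathrm i$. It is impossible for totally real $\lambda$, since all conjugates of $\lambda^2+2$ are then at least $2$. Every undirected network is observable, but some directed network is not.

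For $c=1$, an unobservable directed network consists of eight copies indexed modulo $8$, with $v_1(j)=z_1(j+1)$ and $v_2(j)=z_1(j+4)$. It hides $\lambda=\mathrm i$ with $x_1(j)=\mathrm i^{\,j}$.

The same subsystem shows that Theorem 2 does not extend to undirected networks, even with phase certificates admitted. Given a finite set of primes, let $\lambda$ be any odd integer divisible by all its odd members. Then $\lambda^2+2$ is coprime to every prime in the set, so none of them provides a gain certificate. No phase certificate exists at this $\lambda$ either. Infinitely many primes are therefore needed.

## VII. Concluding Remarks

For subsystems with rational data, well-posedness and observability of all unweighted networks have been shown to be equivalent to local inequalities on the subsystems. For directed networks with scalar links, singular KCF blocks are handled by a single prime, and the condition is verifiable in polynomial time.

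The conditions concern exact observability and provide no robustness margin. Their necessity also relies on unrestricted degrees. For undirected networks with $L$ blocks, Theorem 1 still gives a characterization, but decidability has not been established. Diffusive coupling, whose sign constraints should call for further certificates, also remains to be studied.

## Appendix A. Proof of Lemma 4

The argument is a lattice version of the Collatz–Wielandt alternative for monotone homogeneous maps [21]. Related norms for ultrametric matrix families appear in [22].

Let $F=K_{\mathfrak p}$, with valuation ring $O$ and uniformizer $\pi$. All modules below are finitely generated $O$-modules, and a lattice is a module of full rank. Sums and scalar multiples of self-feeding modules are self-feeding. There is thus one, $L_*$, whose span $U_*$ contains all the others. Assuming $U_*\ne U\otimes F$, a gain certificate will be constructed.

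*Step 1: a quotient.* Put $E=F^r/z(U_*)$ and $\bar U=(U\otimes F)/U_*$. Since $v(U_*)\subseteq z(U_*)$, all port maps descend to maps $\bar U\to E$.

The space $\bar U$ has no nonzero self-feeding module. Indeed, a finitely generated lift $L$ of such a module satisfies $v(L)\subseteq z(L)+\pi^{-t}z(L_*)$ for large $t$. Then $L+\pi^{-t}L_*$ is self-feeding, so $L\subseteq U_*$. In particular, $w\mapsto(v_a(w))_a$ is injective on $\bar U$, and $E\neq0$.

For a module $B\subset E$, define

$$I(B)=\{w\in\bar U: v_a(w)\in B\text{ for all }a\},\qquad T(B)=z(I(B))+\pi B .$$

By injectivity, $I(B)$ is finitely generated and hence compact. The map $T$ is monotone, commutes with nonzero scalars, and sends lattices to lattices.

*Step 2: compactness.* For each lattice $B\subset E$ there is an integer $e\ge1$ such that, for every module $C\subset E$ and integer $t$,

$$
C\subseteq T(C)+\pi^tB\quad\Longrightarrow\quad C\subseteq\pi^{t-e+1}B. \tag{a.1}
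$$

Suppose otherwise. After rescaling, for every $e$ there is a module $C\subseteq B$ with $C\not\subseteq\pi B$ and $C\subseteq T(C)+\pi^eB$. Nakayama's lemma gives $C\subseteq z(I(C))+\pi^eB$. Choose generators $c_1,\dots,c_r$ of $C$. There are $w_{ib}\in I(B)$ and $\alpha_{iabj}\in O$ with

$$c_i\equiv\sum_bz_b(w_{ib})\pmod{\pi^eB},\qquad v_a(w_{ib})=\sum_j\alpha_{iabj}c_j .$$

All these quantities lie in compact sets independent of $e$, so they converge along a subsequence as $e\to\infty$. In the limit the congruences become equalities, and some $c_i$ remains outside $\pi B$. The limiting $w_{ib}$ generate a nonzero self-feeding module, which contradicts Step 1.

*Step 3: a contracted lattice.* Start with any lattice $C_0=B$ and put $C_{i+1}=B+T(C_i)$. This sequence increases, so $C_i\subseteq T(C_i)+B$. By (a.1) it stays inside $\pi^{1-e}B$. It therefore stabilizes at a lattice $B_0$ with $T(B_0)\subseteq B_0$.

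The lattices $B_i=T^i(B_0)$ decrease. Let $e$ now be the constant of (a.1) for $B_0$. Since $B_0/\pi^eB_0$ is finite, some $m\ge1$ satisfies $B_m\subseteq T(B_m)+\pi^eB_0$. Hence $B_m\subseteq\pi B_0$.

*Step 4: the scaling.* Let $D_i$ be the quotient map $F^r\to E$ followed by coordinates in a basis of $B_i$. The inclusions $z(I(B_i))\subseteq B_{i+1}$ and $B_m\subseteq\pi B_0$ give

$$\max_b\|D_{i+1}z_b(w)\|\le\max_a\|D_iv_a(w)\|,\qquad \|D_0u\|\le|\pi|\,\|D_mu\|$$

for $w\in U\otimes F$ and $u\in F^r$. Choose $\rho\in\overline F$ with $\rho^m=\pi$, and put $D=\mathbf{col}\{\rho^iD_i|_{i=0}^{m-1}\}$.

For $1\le i\le m$, the first inequality bounds $\|\rho^iD_iz_b(w)\|$ by $|\rho|\max_a\|Dv_a(w)\|$. The second bounds the term with $i=0$ by the term with $i=m$. Thus (4) holds with $\gamma=|\rho|$. Its right side vanishes only on $U_*$, which does not contain $U$. ◇

## Appendix B. Proof of Lemma 5

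Assume $U\ne0$. Identify $L$ with $\mathbb Z^m$ and $U\otimes_{\mathbb Q}\mathbb R$ with $\mathbb R^m$. There is a linear map $\omega$ on real symmetric $m\times m$ matrices, defined over $\mathbb Q$, with

$$\omega(ww^T)=\sum_az_a(w)\wedge v_a(w).$$

Suppose that $\ker\omega$ contains no positive definite matrix. By separation, a nonzero positive semidefinite matrix is orthogonal to $\ker\omega$. Equivalently, there is an alternating real bilinear form $\beta$ on $K^r\otimes_{\mathbb Q}\mathbb R$ for which

$$q(w)=\sum_a\beta\big(z_a(w),v_a(w)\big)$$

is nonnegative and not identically zero.

Write $K\otimes_{\mathbb Q}\mathbb R=\prod_\sigma K_\sigma$, the product over the infinite places. The compact group of elements with modulus one in every factor commutes with the port maps. Averaging $\beta$ over this group keeps $q$ nonnegative and nonzero.

Invariance under a change of sign in a single factor removes the cross terms, so now $\beta=\sum_\sigma\beta_\sigma$. At a complex place, $\beta_\sigma$ is the imaginary part of the Hermitian form $\beta_\sigma(u,\mathrm iu')+\mathrm i\beta_\sigma(u,u')$. At a real place, $\beta_\sigma(u,u')=u^TJu'$ with $J$ skew-symmetric, and this equals $\operatorname{Im}(u^H\Pi u')$ for $\Pi=\mathrm iJ$.

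Thus $q$ is a direct sum of nonnegative forms of type (5), and at least one of them is nonzero. As $U$ is dense in each $U\otimes_KK_\sigma$, this is a phase certificate, contrary to the assumption.

So $\ker\omega$ contains a positive definite matrix $Q$, which can be taken rational because $\ker\omega$ is defined over $\mathbb Q$. Following a device of [11], scale $Q$ so that $Q-I$ is positive definite. Rational diagonalization gives $Q-I=\sum_j\rho_ju_ju_j^T$ with $u_j\in\mathbb Z^m$ and positive rationals $\rho_j$. Let $h$ be a common denominator of the $\rho_j$. List every standard basis vector $h$ times and every $u_j$ exactly $h\rho_j$ times. This list generates $L$ and has $\sum ww^T=hQ$, which proves (6). ◇

## Appendix C. Proof of Theorem 2

Sufficiency, and the necessity of (a), follow from Lemma 1 and Corollary 1. Condition (b) is trivial when $k=0$. Assume therefore that $k>0$ and that (8) fails for every prime. It suffices to find one $\lambda$ that is contractive at no place.

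Write $f=\sum_if_i(\lambda)s^i$ and $g=\sum_jg_j(\lambda)s^j$. The failure of (8) implies $g\ne0$. Consider the variety in the variables $\lambda,d,t$ and $c=(c_j)$ given by

$$d\,\Delta(\lambda)=1,\qquad t\sum_jc_jg_j(\lambda)=1 .$$

It is isomorphic to a nonempty open subset of an affine space, so it is geometrically irreducible and has a rational point. For a positive integer $h$, let $\mathcal V_h$ be its image under the closed embedding with coordinates

$$h\lambda,\quad hd,\quad ht,\quad (c_j)_j,\quad (tf_i(\lambda))_i .$$

A fixed rational point gives a $p$-integral point of every $\mathcal V_h$, for all primes $p$ outside a finite set $S$ that does not depend on $h$.

For each $p\in S$, choose $\lambda\notin\Lambda_0$ violating (8), and an index $j$ with $|g_j(\lambda)|=\|g(\cdot,\lambda)\|$. This number is at least $\|f(\cdot,\lambda)\|>0$. Take $c$ to be the $j$-th unit vector, so that $t=1/g_j(\lambda)$. All coordinates except possibly the first three are then $p$-integral. One choice of $h$ makes those three integral as well, for every $p\in S$.

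By Lemma 3, $\mathcal V_h$ has a point over $\overline{\mathbb Z}$. Its frequency $\lambda$ lies outside $\Lambda_0$, and at every finite place

$$|t|\,\|f(\cdot,\lambda)\|\le1=\Big|t\sum_jc_jg_j(\lambda)\Big|\le|t|\,\|g(\cdot,\lambda)\| .$$

By Lemma 6, this $\lambda$ is nowhere contractive. By Corollary 1, a directed network hides it. ◇

## Appendix D. Proof of Theorem 3

The first assertion is immediate when $k=0$ or $n=0$. Let $n\ge1$. Row operations on the Sylvester matrix give $R_0=\operatorname{Res}_\lambda(f^{[1]},f^{[2]})$, which does not depend on $\theta$.

*The case $R_0=0$.* The binary forms $f^{[1]}$ and $f^{[2]}$ of degree $n$ have a common zero on the projective line. If it is infinite, then $\deg_\lambda f<\deg_\lambda g$. If it is finite, it is algebraic over both $\mathbb Q(s_1)$ and $\mathbb Q(s_2)$, and hence over $\mathbb Q$. All $f_i$ vanish there, while some $g_j$ does not, because the common divisor was removed. In either case (8) fails near that point, for every $p$.

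*The case $R_0\ne0$.* Extend the $p$-adic absolute value to $\overline{\mathbb Q}(s_1,s_2,\theta)$ by the largest-coefficient norm, and then to an algebraic closure $\Omega$. The polynomial $f^{[1]}-\theta f^{[2]}$ has degree $n$. At its roots $\lambda_1,\dots,\lambda_n\in\Omega$ the polynomial $f^{[2]}$ is nonzero, and

$$R=R_0\prod_{j=1}^n\big(\eta-g^{[1]}(\lambda_j)/f^{[2]}(\lambda_j)\big).$$

Consequently,

$$
p\mid\kappa\iff |R_j|<|R_0|\text{ for all }j\ge1\iff|g^{[1]}(\lambda_j)|<|f^{[2]}(\lambda_j)|\text{ for all }j. \tag{a.2}
$$

Assume (8). Nontrivially valued algebraically closed fields have a model complete theory [23], so (8) holds for all $\lambda\in\Omega\setminus\Lambda_0$. No $\lambda_j$ is algebraic over $\mathbb Q$, since $\theta=f^{[1]}(\lambda_j)/f^{[2]}(\lambda_j)$. Hence (8) applies to each $\lambda_j$.

The residue field of $\mathbb Q(\lambda_j)$ has transcendence degree at most one over $\mathbb F_p$, whereas the residues of $s_1,s_2$ are algebraically independent. At least one of these residues is therefore transcendental over that field. For the corresponding index $i$, we have $|f^{[i]}(\lambda_j)|=\|f(\cdot,\lambda_j)\|$. Since $|\theta|=1$, this holds for both indices. Thus

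$$|g^{[1]}(\lambda_j)|\le\|g(\cdot,\lambda_j)\|<\|f(\cdot,\lambda_j)\|=|f^{[2]}(\lambda_j)|,$$

and $p\mid\kappa$ by (a.2).

Conversely, let $p\mid\kappa$ and $\lambda\in\overline{\mathbb Q}\setminus\Lambda_0$. Put $\theta_0=f^{[1]}(\lambda)/f^{[2]}(\lambda)$ and $\eta_0=g^{[1]}(\lambda)/f^{[2]}(\lambda)$. Then

$$|\theta_0|=1,\qquad |\eta_0|=\|g(\cdot,\lambda)\|/\|f(\cdot,\lambda)\| .$$

The resultant (9) vanishes at $(\theta_0,\eta_0)$, and $|R_j(s_1,s_2,\theta_0)|\le|R_j|<|R_0|$ for $j\ge1$. If $|\eta_0|\ge1$, its leading term would strictly dominate the others. So $|\eta_0|<1$, which is (8).

*Verification of (a).* Factor $\Delta$ over $\mathbb Q$. It is enough to examine one root of each irreducible factor, together with $\infty$. At each such $\lambda$, compute a basis of $\mathcal N(\lambda)$ over $K$, with input and output matrices $X,Y$. The condition holds if $\mathcal N(\lambda)=0$, and fails if $X$ is not of FCR. Otherwise form $f,g\in K[s]$ by (7), and put

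$$\kappa(\lambda)=\frac{\mathrm{cont}\big(\mathrm{Norm}_{K/\mathbb Q}\,g\big)}{\mathrm{cont}\big(\mathrm{Norm}_{K/\mathbb Q}(g+\eta f)\big)} .$$

By Gauss's lemma, for every prime $p$,

$$|\kappa(\lambda)|_p=\prod_{\sigma:K\to\overline{\mathbb Q}_p}\frac{\|\sigma g\|}{\max(\|\sigma f\|,\|\sigma g\|)} .$$

So $\kappa(\lambda)$ is a nonnegative integer. By Lemma 6, it differs from $1$ exactly when $\lambda$ is contractive at some place.

*Complexity.* Factorization over $\mathbb Q$ takes deterministic polynomial time [24]. The other operations are linear algebra over number fields of polynomial degree and over $\mathbb Q(\lambda)$, greatest common divisors, and determinants. The determinants have polynomial order. Their entries have polynomial degree and bit length and involve at most four variables, so they can be computed by interpolation in polynomial time. ◇

## References

[1] T. Zhou and Y. Zhou, "Affine dependence of network observability/controllability on its subsystem parameters and connections," arXiv:1902.04440.

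[2] T. Zhou, "On the controllability and observability of networked dynamic systems," *Automatica*, vol. 52, 2015.

[3] Y. Zhang and T. Zhou, "Structural controllability of a networked dynamic system with LFT parameterized subsystems," arXiv:1806.03479.

[4] J. Jia, B. M. Shali, H. J. van Waarde, M. K. Camlibel and H. L. Trentelman, "Scalable controllability analysis of structured networks," arXiv:2012.09087.

[5] K. Murota and T. Soma, "Quiver semistability and structured Kalman decompositions for networked linear dynamical systems," arXiv:2608.29871.

[6] M. Xue and S. Roy, "Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems," arXiv:1805.01995.

[7] I. Klep, J. E. Pascoe and J. Volčič, "Regular and positive noncommutative rational functions," arXiv:1605.03188.

[8] I. Klep and J. Volčič, "Free loci of matrix pencils and domains of noncommutative rational functions," arXiv:1512.02648.

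[9] D. R. Estes, "Eigenvalues of symmetric integer matrices," *J. Number Theory*, vol. 42, 1992.

[10] H. Bass, D. R. Estes and R. M. Guralnick, "Eigenvalues of symmetric matrices and graphs," *J. Algebra*, vol. 168, 1994.

[11] M. Kummer, "Eigenvalues of symmetric matrices over integral domains," arXiv:1511.01048.

[12] J. S. Ellenberg and W. Hardt, "Smyth's conjecture and a non-deterministic Hasse principle," arXiv:2503.15833.

[13] A. J. Hoffman, "Eigenvalues of graphs," in *Studies in Graph Theory, Part II*, MAA, 1975.

[14] R. Rumely, "Arithmetic over the ring of all algebraic integers," *J. Reine Angew. Math.*, vol. 368, 1986.

[15] D. Cantor and P. Roquette, "On Diophantine equations over the ring of all algebraic integers," *J. Number Theory*, vol. 18, 1984.

[16] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[17] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, vol. 28, 2008.

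[18] L. van den Dries, "Elimination theory for the ring of algebraic integers," *J. Reine Angew. Math.*, vol. 388, 1988.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[20] J. Ax and S. Kochen, "Diophantine problems over local fields II," *Amer. J. Math.*, vol. 87, 1965.

[21] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, vol. 356, 2004.

[22] E. Breuillard, "On the joint spectral radius," arXiv:2103.09089.

[23] A. Robinson, *Complete Theories*, North-Holland, 1956.

[24] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.
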